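# A Guarantee Below Two for Preemptive Stochastic Online Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jobs that arrive over time and must be scheduled preemptively on $m$ identical machines so as to minimize the expected sum of weighted completion times. Processing times are independent integral random variables with arbitrary distributions of finite support. Megow and Vredeveld gave online policies whose cost is within a factor 2 of that of an optimal non-anticipatory offline policy. We improve this factor to 1.84 for every $m$. The guarantee holds for the deterministic policy that always processes the available jobs of highest current Gittins index. On a single machine we obtain $e/(e-1)<1.582$, which confirms their conjecture that this policy has a ratio below 2.

The proof bounds the policy from above and the optimum from below by expressions of the same form. Each is the cost of letting all pairs of jobs delay each other, minus the savings due to release dates and to parallel processing. We then compare the savings.

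## 1 Introduction

In stochastic online scheduling, a policy knows neither which jobs will arrive nor how long the present jobs will take. For preemptive scheduling to minimize the total weighted completion time, Megow and Vredeveld [10, 11] proved a performance guarantee of 2. Their analysis of their deterministic parallel machine policy is tight. To our knowledge, no smaller guarantee for an online policy and general distributions has been published, even for one machine. This paper gives one that holds for any number of machines.

**Problem definition.** There are $m$ identical machines and jobs $1,\dots,n$. Job $j$ has a weight $w_j>0$, a release date $r_j\ge 0$, and a random processing time $P_j$. As in [10], release dates are integral, the $P_j$ are independent, and $P_j$ takes values in $\{1,\dots,M_j\}$. We let $M_j$ be the largest value of positive probability.

At any time, a machine processes at most one job and a job occupies at most one machine. Jobs may be interrupted and resumed on any machine. The goal is to minimize $\mathbb E[\sum_j w_jC_j]$, where $C_j$ is the completion time of $j$. This is the problem $\mathrm P\,|\,r_j,pmtn\,|\,\mathbb E[\sum w_jC_j]$.

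The *age* of a job is the amount of processing it has received. A job is *available* if it is released and unfinished, and it *waits* if it is available but not processed.

All policies are non-anticipatory: they learn $P_j$ only when $j$ completes. Thus, given the history, an unfinished job of age $y$ has a processing time distributed as $P_j$ conditioned on $P_j>y$. An *online* policy learns of job $j$, its weight and its distribution at time $r_j$. An *offline* policy has these data from the start.

**Definition 1.** *An online policy is an $\alpha$-approximation if, on every instance, its expected cost is at most $\alpha$ times that of every non-anticipatory offline policy.*

**Previous work.** On one machine without release dates, a Gittins index rule is optimal; see Sevcik [14] and Weiss [17]. Weiss also showed that the rule is asymptotically optimal on parallel machines. For Poisson arrivals, Scully, Grosof, and Harchol-Balter [13] bound its additive loss in mean response time.

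For arbitrary release dates, Megow and Vredeveld [10, 11] obtained the factor 2 with a policy that updates the index of a job only at certain ages. In [10] they also studied the single machine policy Gen-Gipp, which always uses the current index. They proved the factor 2 for it and conjectured that its true ratio is smaller. The known guarantees for nonpreemptive stochastic online scheduling on parallel machines depend on the variability of the processing times [4, 9].

More is known for deterministic processing times. On parallel machines, Megow and Schulz [8] gave a 2-competitive algorithm. Correa and Wagner [2] gave a randomized algorithm whose ratio is below 2 but tends to 2 as $m$ grows. Sitters [15] gave an algorithm whose ratio tends to about 1.791. On one machine, Gen-Gipp becomes the weighted shortest remaining processing time rule, for which Jamalabadi and Schwiegelshohn [5] obtain the tight ratio 1.2259. These results assume that processing times are known on arrival.

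**Our contribution.** We show that the direct extension of Gen-Gipp to $m$ machines is a 1.84-approximation in the model above (Theorem 2). For $m=1,2,3,4,5$ we obtain the better guarantees $e/(e-1)$, $1.68$, $1.72$, $1.78$ and $1.82$ (Theorem 3). We do not claim that these constants are tight.

The factor 2 in [10] results from bounding the cost by the sum of two separate lower bounds. We use a single lower bound that subtracts from a sum of this type what the optimum saves through release dates and parallel processing. The policy has savings of the same two kinds, and most of the work lies in comparing them.

Several tools come from earlier work:

- The value function in Section 2 is a form of Whittle's retirement option [18]. Its use for scheduling, and the representation of a weight as an integral over index levels, follow [13].
- The running minimum of the index is Weber's prevailing charge [16]. We use it in the spirit of Goemans' mean busy time relaxation [3]. The role of independence in our lower bound is as in Möhring, Schulz, and Uetz [12].
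- Comparing processed volume at the last time with a free machine is familiar from analyses of the shortest remaining processing time rule [7, 15].
- Classifying jobs by their share of the unfinished weight resembles the analysis of weighted equipartition in [1].

Section 2 defines the policy and collects facts on single jobs. Section 3 proves the lower bound. Section 4 contains the analysis for general $m$, and Section 5 treats small $m$.

## 2 The Gittins index and its value function

We first consider one job and omit its index. Let
$$S(y)=\Pr[P>y],\qquad L(y)=\int_0^yS(x)\,dx=\mathbb E[\min\{P,y\}].$$
The Gittins index, or *rank*, at an integral age $y<M$ is
$$g(y)=\max_{z\in\{y+1,\dots,M\}}\frac{w\,(S(y)-S(z))}{L(z)-L(y)},$$
and we set $g(M)=0$. *Slot* $t$ is the time interval $[t,t+1)$ for integral $t$.

**Algorithm 1: Gen-Gipp on $m$ machines.**
In each slot, process the $m$ available jobs of highest current rank, or all available jobs if there are fewer than $m$. Break ties by job index.

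For $m=1$ this is the policy of [10], which preempts only at integral times. We will use the following observation twice.

**Observation 1.** *Fix the processing times of all jobs except $j$. Until $j$ completes, Gen-Gipp produces the same schedule as it does for $P_j=M_j$.*

Suppose that processing costs $\lambda\ge0$ per unit and that the job may be abandoned at cost $w$. The least expected cost from an integral age $y<M$ is
$$v(y,\lambda)=\min_{z\in\{y,\dots,M\}}\frac{wS(z)+\lambda\,(L(z)-L(y))}{S(y)}. \tag{1}$$
We call this the *value* of the job. A completed job has value $0$; in particular, $v(M,\lambda)=0$.

An integral age $y$ is *$\lambda$-good* if $g(y)>\lambda$. Let $z(y,\lambda)$ be the smallest integral age $z\ge y$ that is not $\lambda$-good. The following facts are standard, and we include the short proof.

**Lemma 1.** *Let $y<M$ be an integral age.*

*(a) The function $v(y,\cdot)$ is concave, nondecreasing and piecewise linear, with $v(y,0)=0$. Moreover, $v(y,\lambda)\le w$, with equality if $\lambda\ge g(y)$.*

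*(b) The difference $S(y)v(y,\lambda)-S(y+1)v(y+1,\lambda)$ is nonnegative, and it equals $\lambda S(y)$ if $\lambda\le g(y)$.*

*(c) The age $z(y,\lambda)$ attains the minimum in (1).*

*Proof.* Put $H(z)=wS(z)+\lambda L(z)$ and $h(y)=\min_{z\ge y}H(z)$. Then $S(y)v(y,\lambda)=h(y)-\lambda L(y)$ for all $y\le M$. By the definition of the rank, $g(y)\le\lambda$ implies $h(y)=H(y)$, and $g(y)\ge\lambda$ implies $h(y)=h(y+1)$.

The function $v(y,\cdot)$ is a minimum of nondecreasing affine functions. The choices $z=M$ and $z=y$ and the first implication give the rest of (a). The second implication gives (b) for $\lambda\le g(y)$. For larger $\lambda$, (b) follows from (a). Finally, for $z=z(y,\lambda)$ we have $h(y)=\dots=h(z)=H(z)$, which is (c). □

Let $a(y,\lambda)$ be the right derivative of $v(y,\cdot)$ at $\lambda$. It is a nonincreasing step function that vanishes for $\lambda\ge g(y)$. Hence $a(y,\lambda)=\mu((\lambda,\infty))$ for a measure $\mu$, depending on $y$, with finite support in $(0,g(y)]$. For bounded measurable $f$,
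$$\int_0^\infty a(y,\lambda)f(\lambda)\,d\lambda=\int\Big(\int_0^\Lambda f(\lambda)\,d\lambda\Big)\mu(d\Lambda),\qquad\text{and}\qquad \int\Lambda\,\mu(d\Lambda)=w. \tag{2}$$
By Lemma 1(c), for all but finitely many $\lambda$,
$$S(y)\,a(y,\lambda)=L(z(y,\lambda))-L(y). \tag{3}$$

For real $y\ge0$, let $\rho(y)$ be the smallest rank at an integral age in $[0,\min\{y,M\}]$. Define the random variable
$$p(\lambda)=\min\{P,z(0,\lambda)\}.$$
This is the length of the initial part of the job on which $\rho>\lambda$. By (3), $\mathbb E[p(\lambda)]=a(0,\lambda)$ for almost all $\lambda$. From now on, integrals with respect to $d\lambda$ range over $(0,\infty)$ unless stated otherwise.

**Lemma 2.** *For all real $y\ge0$ and all $\ell\in[0,\infty]$,*
$$\int\mathbb E[(p(\lambda)-y)^+]\,d\lambda=\int_y^\infty\rho(x)S(x)\,dx\le wS(y), \tag{4}$$
$$\int\mathbb E\Big[\int_0^{p(\lambda)}\min\{\ell,x\}\,dx\Big]d\lambda\le w\,\mathbb E[\min\{P,\ell\}]. \tag{5}$$

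*Proof.* The equality in (4) is Fubini's theorem. Since $S(y)=S(\lfloor y\rfloor)$, it suffices to prove the inequality for integral $y<M$.

If $z(0,\lambda)\le y$, the integrand on the left is zero. Otherwise $z(0,\lambda)=z(y,\lambda)$, and by (3) the integrand is $S(y)a(y,\lambda)$ almost everywhere. As $a(y,\cdot)$ has integral $w$, (4) follows.

For (5), integrate (4) over $y\in[0,\ell]$ and use $\int_0^\ell(p-y)^+dy=\int_0^p\min\{\ell,x\}\,dx$. □

The variable $(p(\lambda)-y)^+$ vanishes unless $P>y$. So (4) says that, for an unfinished job of age $y$, the conditional expectation of $\int(p(\lambda)-y)^+d\lambda$ given the history is at most $w$.

## 3 A lower bound on the optimum

Fix an instance and a non-anticipatory offline policy, and denote its expected cost by $\mathrm{OPT}$. This policy may preempt at arbitrary times. We may assume that it is deterministic, since a randomized policy is a mixture of deterministic ones. Define
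$$R=\sum_jw_jr_j,\qquad T=\sum_jw_j\mathbb E[P_j],\qquad F=\frac1m\sum_{i<j}\int a_i(0,\lambda)\,a_j(0,\lambda)\,d\lambda .$$
The expected cost of any policy is $R+T$ plus its expected weighted waiting time. In particular, $\mathrm{OPT}\ge R+T$.

Let $y_j^*(t)$ be the age of $j$ at time $t$ under the offline policy, and put
$$Q^*(t,\lambda)=\sum_i\min\{y_i^*(t),p_i(\lambda)\},\qquad V_j(\lambda)=\sum_{i\ne j}p_i(\lambda).$$
The next two quantities bound what the offline policy saves through release dates and through parallel processing, respectively:
$$G_1^*=\frac1m\sum_j\int a_j(0,\lambda)\,\mathbb E[Q^*(r_j,\lambda)]\,d\lambda,$$
$$G_2^*=\frac1m\sum_j\int\mathbb E\Big[\int_0^{p_j(\lambda)}\min\{V_j(\lambda),(m-1)y\}\,dy\Big]d\lambda .$$

**Theorem 1.** $\mathrm{OPT}\ge R+T+F-G_1^*-G_2^*$.

*Proof.* Fix $\lambda$ and a realization. Write $p_j=p_j(\lambda)$ and $x_j(t)=\min\{y_j^*(t),p_j\}$. By the product rule,
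$$\sum_{i<j}p_ip_j=\sum_j\int_{r_j}^\infty\sum_{i\ne j}x_i(t)\,dx_j(t).$$

At time $r_j$, the sum $\sum_{i\neq j}x_i$ equals $Q^*(r_j,\lambda)$. It grows at rate at most $m$ while $j$ waits, and at rate at most $m-1$ while $j$ is processed. Its total growth is at most $V_j(\lambda)$. Let $\omega_j(t)$ be the time that $j$ has waited up to $t$. As long as $j$ is available,
$$\sum_{i\ne j}x_i(t)\le Q^*(r_j,\lambda)+m\,\omega_j(t)+\min\{V_j(\lambda),(m-1)y_j^*(t)\}.$$
Integration against $dx_j$ gives
$$\sum_{i<j}p_ip_j\le\sum_j\Big(p_jQ^*(r_j,\lambda)+m\!\!\int_{t:\,j\text{ waits}}\!\!(p_j-y_j^*(t))^+dt+\int_0^{p_j}\!\min\{V_j(\lambda),(m-1)y\}\,dy\Big).$$

Divide by $m$, integrate over $\lambda$, and take expectations. By independence, the left side becomes $F$. The first term on the right becomes $G_1^*$, since $Q^*(r_j,\lambda)$ does not depend on $P_j$. The third term becomes $G_2^*$. By the remark after Lemma 2, the second term is at most the expected weighted waiting time, which is $\mathrm{OPT}-R-T$. □

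## 4 A 1.84-approximation on parallel machines

Let $\mathrm{ALG}$ be the expected cost of Gen-Gipp. Unstarred ages $y_j(t)$ and completion times $C_j$ refer to its schedule. We write $\mu_j$ for the measure in (2) that belongs to job $j$ at age $0$.

### 4.1 An upper bound of the same form

For integral $t$, let $\Psi(t,\lambda)$ be the expected decrease, between times $0$ and $t$, of the total value of all jobs at price $\lambda$. By Lemma 1(b), $\Psi\ge0$. The savings of Gen-Gipp are
$$G_1=\frac1m\sum_j\int\Psi(r_j,\Lambda)\,\mu_j(d\Lambda),\qquad 
G_2=\frac1m\,\mathbb E\Big[\sum_t\ \sum_{\substack{i<j\text{ both}\\ \text{processed in slot }t}}\min\{w_i,w_j\}\Big].$$

**Lemma 3.** $\mathrm{ALG}\le R+T+F-G_1-G_2$.

*Proof.* Let $v_j$ and $a_j$ denote the current value function of job $j$ and its right derivative. Unreleased jobs have age $0$. The potential
$$\Phi=\frac1m\sum_{i<j}\int a_i(\lambda)a_j(\lambda)\,d\lambda$$
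starts at $F$ and ends at $0$.

In each slot we update the processed jobs one at a time, in order of their priority at the start of the slot. The update of job $i$ increases its age by one and reveals whether it has completed.

Consider this update and a job $j\neq i$. By (2), the pair contributes $\frac1m\int v_i(\Lambda)\,\nu_j(d\Lambda)$ to $\Phi$, where $\nu_j$ is the measure for the current state of $j$ (zero if $j$ has completed). By Lemma 1(b), the conditional expected decrease of this term is nonnegative. If $j$ is unfinished and its rank is at most that of $i$, the decrease equals $\frac1m\int\Lambda\,\nu_j(d\Lambda)=w_j/m$.

We keep the decreases in three disjoint cases.

(i) Job $j$ waits in the slot. Then $m$ jobs of at least its rank are processed, and they contribute $w_j$ together. In total, this case gives $\mathrm{ALG}-R-T$.

(ii) Job $j$ is processed in the slot and is updated after $i$. The decrease is $w_j/m\ge\min\{w_i,w_j\}/m$. This case gives at least $G_2$.

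(iii) Job $j$ is not yet released. Then $\nu_j=\mu_j$. Summing over $j$, $i$, and the slots before $r_j$ gives $G_1$.

Thus $F\ge(\mathrm{ALG}-R-T)+G_2+G_1$. □

For one machine without release dates, all four savings vanish. Theorem 1 and Lemma 3 then recover the optimality of the Gittins index rule [6, 14, 17].

### 4.2 Savings from release dates

Fix an integral time $t$ and a price $\lambda>0$. A *good unit* is a unit of processing that Gen-Gipp gives to a job in a slot before time $t$, starting from a $\lambda$-good age. It is *closed* if, at some integral time from the end of its slot up to $t$, the job has completed or has an age that is not $\lambda$-good. Let $N(t,\lambda)$ be the number of good units and $Z(t,\lambda)$ the number of closed ones.

**Lemma 4.** *In every realization, $Q^*(t,\lambda)\le N(t,\lambda)+Z(t,\lambda)$. If $m=1$, then $Q^*(t,\lambda)\le N(t,\lambda)$.*

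*Proof.* Call an available job good if its age is $\lambda$-good. Good jobs have priority over all others. If there are at least $m$ good jobs in each slot before time $t$, then $N(t,\lambda)=mt\ge Q^*(t,\lambda)$.

Otherwise, let $s<t$ be the last slot with fewer than $m$ good jobs, and let $K$ be the set of these jobs. Each later slot before time $t$ adds $m$ to $N$ and at most $m$ to $Q^*$. So it suffices to show
$$Q^*(s+1,\lambda)-N(s+1,\lambda)\le Z(t,\lambda). \tag{6}$$

Only jobs $i$ with $r_i\le s$ contribute to the left side. If, by time $s$, job $i$ has completed or has reached an age that is not $\lambda$-good, then it has received at least $p_i(\lambda)$ good units. Its contribution is then nonpositive.

Any other such job lies in $K$ and is good in all slots $r_i,\dots,s$. It contributes at most $s+1-r_i$ to $Q^*(s+1,\lambda)$. Its contribution to the left side of (6) is therefore at most the number of these slots in which it waits.

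No job of $K$ waits in slot $s$. Suppose that $d\ge1$ jobs of $K$ are good and wait in an earlier slot. Then all $m$ machines process good jobs in that slot, and at most $|K|-d<m-d$ of these jobs lie in $K$. Hence the slot contains at least $d$ good units of jobs outside $K$. At time $s$ those jobs are completed or not good, so these units are closed. Summing over the slots proves (6).

For $m=1$, the set $K$ is empty and the left side of (6) is nonpositive. □

**Lemma 5.** *For $0<\lambda\le\Lambda$,*
$$\lambda\,\mathbb E[N(t,\lambda)]\le\Psi(t,\lambda)\qquad\text{and}\qquad\lambda\,\mathbb E[Z(t,\lambda)]\le\Psi(t,\Lambda).$$

*Proof.* We compare the contributions of one job, conditioned on all other processing times. By Observation 1, its age at time $t$ is $\min\{P,y\}$ for a fixed integer $y\le M$. It contributes
$$\varphi(y,\lambda)=v(0,\lambda)-S(y)v(y,\lambda)$$
to $\Psi(t,\lambda)$. Its expected number of good units is the sum of $S(x)$ over the $\lambda$-good ages $x<y$. By Lemma 1(b), $\lambda$ times this sum is at most $\varphi(y,\lambda)$. This proves the first inequality.

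For the second inequality, suppose first that all ages $0,\dots,y$ are $\Lambda$-good. Then $\varphi(y,\Lambda)=\Lambda L(y)$, and the job receives $L(y)$ units in expectation, so we are done.

Otherwise, let $u$ be the largest age in $\{0,\dots,y\}$ that is not $\lambda$-good. If there is none, let $u$ be the smallest age that is not $\Lambda$-good. In both cases $u\le y$, the ages $u+1,\dots,y$ are $\lambda$-good, and $S(u)v(u,\Lambda)=wS(u)$.

*Units starting at ages below $u$.* We claim that $\lambda$ times the expected number of good units among them is at most $\varphi(u,\Lambda)$. For the first choice of $u$, this quantity is at most
$$\varphi(u,\lambda)=v(0,\lambda)-wS(u)\le\varphi(u,\Lambda).$$
For the second choice, it is at most $\lambda L(u)\le\Lambda L(u)=\varphi(u,\Lambda)$.

*Units starting at age $u$ or later.* If $u=y$ there are none, so let $u<y$. Put $u'=u$ if $u$ is $\lambda$-good, and $u'=u+1$ otherwise. All ages $u',\dots,y$ are $\lambda$-good. Thus the number of closed units of this kind is $P-u'$ if $u'<P\le y$, and zero otherwise.

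Let $z=z(u',\lambda)>y$. By Lemma 1(a) and (c),
$$\lambda\,\mathbb E[\min\{P,z\}-u'\mid P>u']\le v(u',\lambda)\le w.$$
Conditioning further on $P\le y$ cannot increase the expectation of a nondecreasing function of $P$. Hence $\lambda$ times the expected number of these closed units is at most
$$w\Pr[u'<P\le y]\le wS(u)-S(y)v(y,\Lambda)=\varphi(y,\Lambda)-\varphi(u,\Lambda).$$
The two bounds add up to $\varphi(y,\Lambda)$. □

**Proposition 1.** *Let $0<b<1$ and $\beta=b-1-\ln b$. Put $c=1-b-\ln b$ if $m\ge2$, and $c=1-b$ if $m=1$. Then*
$$G_1^*\le bR+\beta F+c\,G_1 .$$

*Proof.* Fix an integral $t$ and $\Lambda>0$, and let $U=\sum_{i:\,r_i<t}v_i(0,\Lambda)$. Only jobs with $r_i<t$ contribute to $\Psi(t,\cdot)$.

Let $\lambda\le\Lambda$. By Lemma 1(a), the initial value of a job at price $\lambda$ is at most its initial value at price $\Lambda$. By concavity, its value at time $t$ and price $\lambda$ is at least $\lambda/\Lambda$ times that at price $\Lambda$. Therefore
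$$\Psi(t,\lambda)\le U-\frac\lambda\Lambda\big(U-\Psi(t,\Lambda)\big).$$
With Lemmas 4 and 5 we obtain
$$\mathbb E[Q^*(t,\lambda)]\le\Big(\frac1\lambda-\frac1\Lambda\Big)U+\frac{\Psi(t,\Lambda)}\Lambda+\frac{\Psi(t,\Lambda)}\lambda ,$$
where the last term can be omitted if $m=1$.

We use this bound for $\lambda\in[b\Lambda,\Lambda]$, and $Q^*(t,\lambda)\le mt$ for $\lambda<b\Lambda$. This gives
$$\int_0^\Lambda\mathbb E[Q^*(t,\lambda)]\,d\lambda\le b\Lambda mt+\beta U+c\,\Psi(t,\Lambda).$$
Now set $t=r_j$, integrate against $\mu_j(d\Lambda)$, sum over $j$, and divide by $m$. By (2), the left side becomes $G_1^*$, and the first and third terms become $bR$ and $cG_1$. The second term is at most $\beta F$, because $\beta\ge 0$ and each pair of jobs occurs at most once. □

### 4.3 Savings from parallel processing

We start with an inequality for a single job. It holds for every distribution in our model.

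**Lemma 6.** *Let $\ell\ge0$ and $0<\eta<1$, and let $x(\lambda)\ge0$ be a bounded, nonincreasing, deterministic function. With $q(\lambda)=(p(\lambda)-\ell)^+$ and $\gamma=1-\eta+\eta\ln\eta$,*
$$\int\mathbb E\Big[\int_0^{q(\lambda)}\min\{x(\lambda),y\}\,dy-\eta\,x(\lambda)q(\lambda)\Big]d\lambda\le\gamma\,w\,\mathbb E[(P-\ell)^+].$$

*Proof.* We may assume $\ell<M$. The expression in brackets equals
$$\int_0^{x(\lambda)}\big((q(\lambda)-s)^+-\eta\, q(\lambda)\big)\,ds.$$
We exchange the order of integration. For fixed $s$, the set $\{\lambda:x(\lambda)>s\}$ is an interval from $0$ to some $\Lambda\in[0,\infty]$. The contribution of $s$ is thus $A(s)-\eta A(0)$, where
$$A(\sigma)=\int_{\ell+\sigma}^\infty\min\{\Lambda,\rho(y)\}\,S(y)\,dy .$$

Let $D(\sigma)=\int_{\ell+\sigma}^\infty S(y)\,dy$. If $D(s)=0$, the contribution is nonpositive. Otherwise $A(0)/D(0)\ge A(s)/D(s)$, because $\min\{\Lambda,\rho\}$ is nonincreasing. Also $A(s)\le wS(\ell+s)$ by (4). So the contribution of $s$ is at most
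$$A(s)\Big(1-\eta\frac{D(0)}{D(s)}\Big)\le wS(\ell+s)\Big(1-\eta\frac{D(0)}{D(s)}\Big)^+ .$$
The right side no longer depends on $\Lambda$. Substituting $u=D(s)/D(0)$, its integral over $s$ is
$$wD(0)\int_\eta^1\Big(1-\frac\eta u\Big)du=\gamma\, wD(0).$$
Finally, $D(0)=\mathbb E[(P-\ell)^+]$. □

We apply this lemma only to the final part of each job. For integral $t\ge0$, let
$$W(t)=\frac1m\sum_{j:\,C_j>t}w_j ,$$
where the sum includes unreleased jobs. Then $W$ is nonincreasing and $\mathbb E[\sum_tW(t)]=\mathrm{ALG}/m$.

An unfinished job $j$ is *heavy* in slot $t$ if $w_j>W(t)/2$, and *light* otherwise. A heavy job stays heavy until it completes. These notions serve only the analysis.

Let $\ell_j$ be the number of slots in which $j$ is processed while light. Let $n_H(t)$ be the number of heavy jobs processed in slot $t$. Define
$$T_L=\sum_jw_j\mathbb E[\ell_j],\qquad T_H=T-T_L,\qquad\Theta=\frac12\,\mathbb E\Big[\sum_tn_H(t)W(t)\Big].$$
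By the definition of heavy jobs, $\Theta\le T_H$.

**Proposition 2.** *For $0<\eta<1$, $\gamma=1-\eta+\eta\ln\eta$, and $\varepsilon>0$,*
$$G_2^*\le\Big(1-\frac1m\Big)(T_L+\gamma T_H)+\eta\varepsilon\Big(F+\frac Tm\Big)+\frac{2\eta}\varepsilon\,\Theta .$$

*Proof.* For $m=1$ we have $G_2^*=0$, so let $m\ge2$. Fix a job $j$ and condition on all other processing times. Then $x(\lambda)=V_j(\lambda)/(m-1)$ is deterministic, bounded and nonincreasing.

Let $\ell$ be the value of $\ell_j$ for $P_j=M_j$. The light slots of $j$ precede its heavy slots, so Observation 1 gives $\ell_j=\min\{P_j,\ell\}$. Put
$$q_j(\lambda)=(p_j(\lambda)-\ell_j)^+=(p_j(\lambda)-\ell)^+.$$
From $\min\{x,y\}\le\min\{\ell,y\}+\min\{x,(y-\ell)^+\}$ we get
$$\frac1m\int_0^{p_j}\min\{V_j,(m-1)y\}\,dy\le\Big(1-\frac1m\Big)\Big(\int_0^{p_j}\min\{\ell,y\}\,dy+\int_0^{q_j}\min\{x,y\}\,dy\Big).$$
Apply (5) to the first integral on the right and Lemma 6 to the second. Remove the conditioning and sum over $j$. With $B=\sum_jq_j$ and $V=\sum_jp_j$, this yields
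$$G_2^*\le\Big(1-\frac1m\Big)(T_L+\gamma T_H)+\frac\eta m\int\mathbb E[B(\lambda)V(\lambda)]\,d\lambda .$$
Since $BV\le\varepsilon V^2/2+B^2/(2\varepsilon)$, it remains to prove
$$\frac1{2m}\int\mathbb E[V^2]\,d\lambda\le F+\frac Tm\qquad\text{and}\qquad\frac1{2m}\int\mathbb E[B^2]\,d\lambda\le2\Theta. \tag{7}$$

For the first inequality, expand the square. The mixed terms give $F$, and the squares give at most $T/m$ by (5) with $\ell=\infty$.

For the second, fix $\lambda$ and a realization, and let
$$B_t=\sum_j\big(p_j(\lambda)-\max\{\ell_j,y_j(t)\}\big)^+.$$
This sequence decreases from $B(\lambda)$ to $0$, and $B_t-B_{t+1}\le n_H(t)$. Hence
$$\frac{B(\lambda)^2}2=\sum_t\frac{B_t^2-B_{t+1}^2}2\le\sum_tn_H(t)B_t\le\sum_tn_H(t)\sum_j(p_j(\lambda)-y_j(t))^+ .$$
The number $n_H(t)$ is determined by the instance and the history up to time $t$. By the remark after Lemma 2, the integral over $\lambda$ of the innermost sum has conditional expectation at most $mW(t)$. This proves (7). □

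The next bound shows that the savings of Gen-Gipp pay for fractions of $T_L$ and $\Theta$.

**Proposition 3.** *For every $\chi\ge0$,*
$$G_2\ge\chi\,(T_L+\Theta)-\frac T{2m}-\frac{\chi^2}4\,\mathrm{ALG}.$$

*Proof.* Fix a realization and a slot $t$. Let $\theta(z)$ be the number of jobs of weight greater than $z$ that are processed in this slot. The slot contributes
$$\int_0^\infty\frac{\theta(z)(\theta(z)-1)}{2m}\,dz\ \ge\ \int_0^{W(t)/2}\Big(\Big(\chi-\frac1{2m}\Big)\theta(z)-\frac{\chi^2m}2\Big)dz .$$
Here we used that the integrand on the left is nonnegative and that $(\theta-\chi m)^2\ge0$.

The integral $\int_0^{W(t)/2}\theta(z)\,dz$ is the sum of $\min\{w_j,W(t)/2\}$ over the processed jobs. Summed over $t$, it has expectation $T_L+\Theta$. Thus
$$G_2\ge\Big(\chi-\frac1{2m}\Big)(T_L+\Theta)-\frac{\chi^2}4\,\mathrm{ALG},$$
and the claim follows from $T_L+\Theta\le T$. □

### 4.4 The performance guarantee

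**Lemma 7.** *Suppose that $0\le k\le1+\kappa$ and*
$$k\,(G_1^*+G_2^*)\le G_1+G_2+\kappa\,(R+T)+(k-1)F+\delta\,\mathrm{ALG}.$$
*Then $(1-\delta)\,\mathrm{ALG}\le(1+\kappa)\,\mathrm{OPT}$.*

*Proof.* Substituting the hypothesis into Lemma 3 gives
$$(1-\delta)\,\mathrm{ALG}\le k\,(R+T+F-G_1^*-G_2^*)+(1+\kappa-k)(R+T).$$
Now use Theorem 1 and $R+T\le\mathrm{OPT}$. □

**Theorem 2.** *For every number of machines, the deterministic online policy Gen-Gipp is a 1.84-approximation for $\mathrm P\,|\,r_j,pmtn\,|\,\mathbb E[\sum w_jC_j]$ with integral release dates and independent, integral, finitely supported processing times.*

*Proof.* Choose
$$k=\frac98,\quad b=\frac7{10},\quad\kappa=kb=\frac{63}{80},\quad\chi=k-\kappa=\frac{27}{80},\quad\eta=\frac4{45},\quad\varepsilon=\frac35 .$$
As $\ln(10/7)<0.357$, the constants of Proposition 1 satisfy $k\beta<0.065$ and $kc<1$. Hence
$$kG_1^*\le G_1+\kappa R+0.065\,F. \tag{8}$$

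As $\ln(45/4)>2.4$, we have $\gamma<1-\frac4{45}\cdot3.4<0.7$, so $k\gamma\le\kappa$. Moreover, $k\eta\varepsilon=0.06$ and $2k\eta/\varepsilon=1/3$. Propositions 2 and 3 give
$$kG_2^*-G_2\le\Big(1-\frac1m\Big)(kT_L+\kappa T_H)-\chi T_L+\frac{0.56\,T}m+\Big(\frac13-\chi\Big)\Theta+0.06\,F+\frac{\chi^2}4\,\mathrm{ALG}.$$
We have $kT_L+\kappa T_H=\kappa T+\chi T_L$, which is at least $0.56\,T$. Also $\chi>1/3$. Therefore
$$kG_2^*\le G_2+\kappa T+0.06\,F+\frac{\chi^2}4\,\mathrm{ALG}. \tag{9}$$

Since $0.065+0.06=k-1$, the sum of (8) and (9) is the hypothesis of Lemma 7 with $\delta=\chi^2/4=729/25600$. We conclude that
$$\mathrm{ALG}\le\frac{143/80}{1-729/25600}\,\mathrm{OPT}=\frac{45760}{24871}\,\mathrm{OPT}\le1.84\,\mathrm{OPT}.\qquad\square$$

## 5 Better guarantees for few machines

When $m$ is small, the offline policy saves little through parallel processing, and Section 4.3 is not needed.

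**Theorem 3.** *Let $b=1/e$ if $m=1$, and $b=\max\{e^{-1/2},\,1-1/m\}$ if $m\ge2$. Under the assumptions of Theorem 2, Gen-Gipp has the performance guarantee*
$$1+\frac b{2-b+\ln b}.$$
*This equals $e/(e-1)$ for $m=1$. For $m=2,3,4,5$ it is less than $1.68$, $1.72$, $1.78$ and $1.82$, respectively.*

*Proof.* Take $\beta$ and $c$ from Proposition 1, and put $k=1/(1-\beta)=1/(2-b+\ln b)$ and $\kappa=kb$. Then $k\beta=k-1$.

The inequality $c\le1-\beta$ is equivalent to $\ln b\ge-1$ if $m=1$, and to $\ln b\ge-1/2$ if $m\ge2$. It therefore holds in both cases, so $k>0$ and $kc\le1$. Proposition 1 now gives
$$kG_1^*\le G_1+\kappa R+(k-1)F.$$
By (5) with $\ell=\infty$, we have $G_2^*\le(1-1/m)\,T\le bT$. Since $G_2\ge0$, it follows that $kG_2^*\le G_2+\kappa T$. Finally, $k-\kappa=k(1-b)\le kc\le1$. Lemma 7 with $\delta=0$ yields $\mathrm{ALG}\le(1+\kappa)\,\mathrm{OPT}$. □

The case $m=1$ proves the conjecture of [10]. The exact ratio of Gen-Gipp remains open. On one machine it is at most $e/(e-1)$, and at least the value of about 1.2259 attained on deterministic instances [5].
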